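# The Last Sup Norm in Monotonic Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy improvement bound is most useful when everything in it can be measured by running the current policy. Achiam (2016) moved toward this goal by penalizing the on-policy average of the policy divergence instead of its maximum. However, the coefficient of that penalty is still a maximum of advantages over all states. In this work, we determine how far this last sup norm can be lowered. For a broad class of divergences, and for every on-policy distribution of the advantage, the best coefficient is a discounted average of extreme quantiles, up to constants that depend only on the divergence. It follows that no finite moment of the advantage can replace the maximum, and that a divergence of order $p$ can be paired with an $\exp(x^\alpha)$ moment exactly when $1/p+\gamma^\alpha<1$. We also find the minimax error of estimating the improvement from on-policy trajectories. Reducing it by a large constant factor takes a sample size doubly exponential in the horizon under an average $\chi^2$ constraint. Under an average KL constraint, it takes a tower of exponentials for one order of the arguments and is impossible for the other.

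## 1. Introduction

Monotonic policy iteration maximizes a surrogate for the return, minus a penalty that covers the surrogate's error. The approach began with Kakade and Langford (2002) and was developed by Pirotta et al. (2013) and Schulman et al. (2015), whose penalties involve the largest policy divergence over all states. Achiam (2016) showed that the average divergence suffices, and based Easy Monotonic Policy Iteration (EMPI) on this fact. The same bound underlies constrained policy optimization (Achiam et al., 2017).

One maximum remains in EMPI, namely $\epsilon=\max_{s,a}|A^\pi(s,a)|$. Achiam identifies its estimation as the one obstacle to a sample-based implementation. It enters his proof through Hölder's inequality with exponents $(1,\infty)$, and he suggests that other treatments of that step could give useful bounds. Later work has refined the horizon factor and the divergence (Dai and Gluzman, 2021; Vaswani et al., 2022; Li et al., 2025; Qi et al., 2026), or has penalized the shift in state distribution directly (Touati et al., 2020). All of these bounds retain a uniform bound on advantages or rewards.

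On the statistical side, Chatterjee and Diaconis (2018) and Block and Shetty (2026) relate the cost of importance sampling to a divergence between the sampling and target distributions. Ma et al. (2021) study minimax off-policy evaluation in bandits. Our problem differs because only one-step divergences are controlled, and only on average under the old policy. A state that the old policy rarely visits can carry a large change at little cost, and this makes a still larger change affordable at the next state.

In this work, we show that this feedback is described by a single sequence $w_0,w_1,\dots$ determined by the divergence. The sequence gives the optimal replacement for $\epsilon$ (Theorem 1), an exact test for which moments can replace it (Corollary 1), and the minimax error of any sample-based method (Theorem 2). For total variation, and for the KL divergence of trust region policy optimization (TRPO), $\epsilon$ can be lowered by at most a constant factor (Theorem 3). Asking for the optimal norm in an inequality is an idea borrowed from the theory of Sobolev embeddings (Edmunds et al., 2000).

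## 2. Preliminaries

We consider finite Markov decision processes (MDPs) with discount $\gamma\in[1/2,1)$ and horizon $H=1/(1-\gamma)\ge2$. For a policy $\pi$, let $J(\pi)$ be the expected discounted return, $V^\pi$ the value function and $A^\pi$ the advantage function. Let $d^\pi(s)=(1-\gamma)\sum_t\gamma^tP(s_t=s\mid\pi)$. An *instance* is an MDP together with a current policy $\pi$ and a candidate $\pi'$. Write
$$\bar A(s)=\mathbb E_{a\sim\pi'}[A^\pi(s,a)],\qquad L=\mathbb E_{s\sim d^\pi}[\bar A(s)].$$
The performance difference identity (Kakade and Langford, 2002) states that $J(\pi')-J(\pi)=H\,\mathbb E_{s\sim d^{\pi'}}[\bar A(s)]$. Hence
$$J(\pi')-J(\pi)-HL=H\,\langle d^{\pi'}-d^\pi,\bar A\rangle. \tag{1}$$

Let $X(s)=\max_a|A^\pi(s,a)|$, so that $\epsilon=\max_sX(s)$. We call the distribution $\nu$ of $X(s)$ under $s\sim d^\pi$ the *advantage law*. Its upper quantiles are
$$x_\nu(u)=\min\{x\ge0:\nu((x,\infty))\le u\},\qquad u>0.$$
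For $u\le1$ we have $\nu([x_\nu(u),\infty))\ge u$. For all small $u$, $x_\nu(u)$ is the largest atom of $\nu$.

Next, we describe the divergences. Let $\phi:[0,\infty)\to[0,\infty]$ be convex and finite on $(0,\infty)$, with $\phi(1)=0$. The function $h(r)=\phi(r)/r$ is nondecreasing for $r\ge1$. Define
$$\bar D_\phi=\mathbb E_{s\sim d^\pi}\sum_a\pi(a|s)\,\phi\!\left(\frac{\pi'(a|s)}{\pi(a|s)}\right),$$
where a term with $\pi(a|s)=0$ is read as $\pi'(a|s)h(\infty)$, with $0\cdot\infty=0$.

We say that $\phi$ has *linear growth* if $h(\infty)<\infty$. This covers total variation, squared Hellinger distance and $D_{KL}(\pi\|\pi')$, and is treated in Section 5.

We say that $\phi$ is *regular* if $\phi(0)<\infty$, $h(\infty)=\infty$, and there are constants $\kappa,K$ with
$$U(r):=\frac{(r-1)^2}{r+1}\le\kappa\,\phi(r)\quad(r\ge0),\qquad h(2r)\le K\,h(r)\quad(r\ge2).$$
One example is $D_{KL}(\pi'\|\pi)$, with $\phi(r)=r\log r-r+1$. Another is the divergence of order $p>1$, with $\phi(r)=r^p-1-p(r-1)$, which is $\chi^2$ when $p=2$. Throughout, $c$, $C$ and the constants in $\Theta(\cdot)$ are positive and depend only on $\phi$.

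For regular $\phi$, the function $h$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. Define
$$w_0=\max\{3,h(8)\},\qquad \rho_t=h^{-1}(w_t),\qquad w_{t+1}=\rho_tw_t, \tag{2}$$
and let $\ell(N)=\min\{t\ge0:w_t\ge N\}$. Note that $8\le\rho_t\uparrow\infty$. Informally, a state with on-policy probability $1/w_t$ can afford a likelihood ratio $\rho_t$.

For order $p$, we have $w_t\le\rho_t^{p-1}\le(1+p)w_t$. With $b=p/(p-1)$, induction gives
$$b^t\log w_0\le\log w_t\le b^t\log((1+p)w_0). \tag{3}$$
For $D_{KL}(\pi'\|\pi)$, we have $w_0=3$ and $e^{w_t}\le\rho_t\le e^{w_t+1}$. So $w_{t+1}\ge e^{w_t}$ and $3w_{t+1}\le e^{3w_t}$. With $\mathrm{tw}(0)=1$ and $\mathrm{tw}(t+1)=e^{\mathrm{tw}(t)}$, this gives
$$\mathrm{tw}(t)\le w_t\le\mathrm{tw}(t+2). \tag{4}$$

Finally, we introduce importance weights. If $\phi$ is regular and $\bar D_\phi<\infty$, then at every state reachable under $\pi$, the policy $\pi'$ uses only actions that $\pi$ uses. Run $\pi$, and put $r_t=\pi'(a_t|s_t)/\pi(a_t|s_t)$ and $W_t=r_0\cdots r_{t-1}$. Draw an independent time $T$ with $P(T=t)=(1-\gamma)\gamma^t$, and abbreviate $(s,r,W)=(s_T,r_T,W_T)$. Then $s\sim d^\pi$, and for every set of states $F$,
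$$\mathbb E[W\mathbf 1_F(s)]=d^{\pi'}(F),\qquad \mathbb E[r\mid s,W]=1,\qquad \mathbb E\,\phi(r)=\bar D_\phi .$$

**Lemma 1.** *If $g\ge0$ and $g(1)=0$, then $\mathbb E\,g(W)=\gamma\,\mathbb E\,g(Wr)$.*

*Proof.* In $(1-\gamma)\sum_t\gamma^t\mathbb E\,g(W_t)$ the term $t=0$ vanishes. Shift the index, using $W_{t+1}=W_tr_t$. ∎

## 3. Main Results

In this section $\phi$ is regular. We first control the bulk and the tail of $W$, and then build an MDP that saturates the tail bound. The first step is a discounted form of the subadditivity of squared Hellinger distance (Jayram, 2009; Foster et al., 2024). We include a direct proof.

**Lemma 2.** *If $\bar D_\phi\le\delta$, then $\mathbb E(W-3)_+\le\mathbb E\,U(W)\le4\kappa\gamma H\delta$.*

*Proof.* The identity $U(w)=w-3+4/(w+1)$ gives the first inequality. It also gives, for $w,r\ge0$,
$$U(wr)-U(w)-U'(w)\,w(r-1)=\frac{4w^2(r-1)^2}{(w+1)^2(wr+1)}\le4U(r),$$
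where we used $(w+1)(wr+1)\ge w(r+1)$. Set $w=W$ and take expectations. All terms are integrable, because $U'$ is bounded and $\mathbb EW=\mathbb E[Wr]=1$. The term containing $U'$ has mean zero. Lemma 1 now gives $\mathbb E\,U(W)\le\gamma\,\mathbb E\,U(W)+4\gamma\kappa\delta$. ∎

**Lemma 3.** *Let $\Lambda(u)=\mathbb E(W-u)_+$, $u_t=4^{-t}w_t$ and $C_1=4\kappa+K^2$. If $\bar D_\phi\le\delta$, then for all $t\ge0$,*
$$\Lambda(u_t)\le C_1H\delta\,\gamma^t .$$

*Proof.* For $u,\rho\ge1$ we have $(Wr-u\rho)_+\le r(W-u)_++u(r-\rho)_+$. By Lemma 1,
$$\Lambda(u\rho)\le\gamma\Lambda(u)+\gamma u\,\mathbb E(r-\rho)_+ . \tag{5}$$
Take $u=u_t\ge3$ and $\rho=\rho_t/4\ge2$, so that $u\rho=u_{t+1}$. Then $(r-\rho)_+\le\phi(r)/h(\rho)$, and $h(\rho)\ge h(\rho_t)/K^2=w_t/K^2$. Therefore
$$\gamma^{-(t+1)}\Lambda(u_{t+1})\le\gamma^{-t}\Lambda(u_t)+K^2\delta\,(4\gamma)^{-t}.$$
Sum these inequalities, using $\sum_t(4\gamma)^{-t}\le2\le H$ and $\Lambda(u_0)\le\Lambda(3)\le4\kappa H\delta$. ∎

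*Remark.* The splitting behind (5) is familiar from composition in differential privacy (Dwork and Roth, 2014). Since $D_{TV}(d^{\pi'},d^\pi)\le\Lambda(1)$, the case $u=\rho=1$ recovers Lemma 3 of Achiam (2016).

Our lower bounds use two actions, *go* and *stop*, and a common rule for rewards. Each state has a label $x\ge0$ and a sign $\sigma=\pm1$. If $\pi$ goes there with probability $z\le1/2$, then
$$R(\text{go})=\sigma x,\qquad R(\text{stop})=-\sigma x\,\frac z{1-z}. \tag{6}$$
Every state has mean reward zero under $\pi$. Thus $V^\pi=0$, $A^\pi=R$, and $X$ equals the label.

Fix $0<\delta\le1/H$, and put $B=8w_0(K+\phi(0)+\phi(2))$ and $m=H\delta/B$. The *ladder* of depth $k$ has levels $0,\dots,k$ and a *pool* of absorbing states. The process starts at level $0$ with probability $m$, and in the pool otherwise. From level $t$, going leads to level $t+1$ (to the pool if $t=k$), and stopping leads to the pool. At level $t$, the policy $\pi$ goes with probability $1/(2\rho_t)$, while $\pi'$ always goes.

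**Lemma 4.** *Under $\pi$, level $t$ is reached with probability $mw_02^{-t}/w_t$. Its masses under $d^{\pi'}$ and $d^\pi$ are*
$$d'_t=\frac{\delta\gamma^t}B,\qquad d_t=d'_t\,\frac{w_0}{2^tw_t}.$$
*The levels together contribute at most $\delta/4$ to $\bar D_\phi$.*

*Proof.* Level $t$ can be visited only at time $t$, and $\prod_{j<t}2\rho_j=2^tw_t/w_0$. This gives the three formulas. The divergence at level $t$ is at most $h(2\rho_t)+\phi(0)\le(K+\phi(0))w_t$. Multiplying by $d_t$ and summing gives at most $2w_0(K+\phi(0))\delta/B\le\delta/4$. ∎

We can now identify the optimal replacement for $\epsilon$. Define
$$\boxed{\ \epsilon_\phi(\nu,\delta)=(1-\gamma)\sum_{t=0}^\infty\gamma^t\,x_\nu\!\left(\frac\delta{w_t}\right).\ }$$

**Theorem 1.** *Let $\phi$ be regular.*

*(a) For $\delta>0$, every instance with advantage law $\nu$ and $\bar D_\phi\le\delta$ satisfies*
$$\big|J(\pi')-J(\pi)-HL\big|\le C\,H^2\delta\,\epsilon_\phi(\nu,\delta).$$

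*(b) Let $0<\delta\le1/H$, and let $\nu$ be any finitely supported law on $[0,\infty)$ other than the point mass at $0$. There is a two-action instance with advantage law exactly $\nu$, with $\bar D_\phi\le\delta$ and $L>0$, such that*
$$J(\pi')-J(\pi)\le-c\,H^2\delta\,\epsilon_\phi(\nu,\delta).$$

*Proof.* Write $x_t=x_\nu(\delta/w_t)$ and $x_{-1}=0$. This sequence is nondecreasing and eventually equals the largest atom of $\nu$.

(a) Let $v(s)=\mathbb E[\,|r-1|\mid s]$. Then $v\le2$, and $v^2\le2\,\mathbb E[U(r)\mid s]$ by Cauchy–Schwarz. Since $A^\pi$ has mean zero under $\pi$, we have $|\bar A|\le Xv$. For a set of states $F$, put $M(F)=\mathbb E[\,|W-1|\,v(s)\mathbf 1_F(s)]$. By (1),
$$\big|J(\pi')-J(\pi)-HL\big|\le H\,\mathbb E[\,|W-1|\,vX]=H\int_0^\infty M(\{X>x\})\,dx. \tag{7}$$

We bound $M$ in two ways. First, $W+1\le4+(W-3)_+$, so Lemma 2 gives
$$\mathbb E[(W+1)v^2]\le8\kappa\delta+16\kappa H\delta\le20\kappa H\delta.$$
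By Cauchy–Schwarz, every $F$ satisfies
$$M(F)\le\sqrt{\mathbb E\,U(W)\cdot\mathbb E[(W+1)v^2]}\le9\kappa H\delta. \tag{8}$$
Second, suppose that $d^\pi(F)\le\delta/w_t$. Since $|W-1|\le u_t+(W-u_t)_+$, Lemma 3 gives
$$M(F)\le2\big(4^{-t}\delta+C_1H\delta\gamma^t\big)\le CH\delta\,\gamma^{t+1}, \tag{9}$$
where $C=4(1+C_1)\ge9\kappa$.

For $x\in[x_{t-1},x_t)$, it follows that $M(\{X>x\})\le CH\delta\gamma^t$. For $t=0$ this is (8). For $t\ge1$ it is (9), because $d^\pi(X>x)\le\delta/w_{t-1}$. Beyond the largest atom the integrand in (7) vanishes. Summation by parts finishes the proof:
$$\sum_{t\ge0}\gamma^t(x_t-x_{t-1})=\epsilon_\phi(\nu,\delta).$$

(b) We use the ladder, with one state per label at each level. On entering level $t$, a label is drawn from $\nu_t=\nu(\,\cdot\mid[x_t,\infty))$. This law has mean $\bar x_t\ge x_t$, with $\bar x_t>0$, and it satisfies $\nu_t\le(w_t/\delta)\nu$. By Lemma 4, the measure $\lambda=\sum_{t\le k}d_t\nu_t$ and its total mass $|\lambda|$ satisfy
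$$\lambda\le\frac{2w_0}B\,\nu\le\frac\nu4,\qquad|\lambda|\le\frac{2\delta}B.$$

Fix $\theta\in(0,1]$. For each atom $x$ of $\nu$, the pool contains a *decoy* state and an *idle* state, both with label $x$. Whenever the pool is entered, including at time $0$, these are chosen with the respective probabilities
$$\frac{(1+\theta)\lambda(x)}{1-|\lambda|},\qquad\frac{\nu(x)-(2+\theta)\lambda(x)}{1-|\lambda|}. \tag{10}$$
These numbers are nonnegative and sum to one. The pool has $d^\pi$-mass $1-|\lambda|$, so the numerators in (10) are the $d^\pi$-masses of the pool states. Adding $\lambda$ shows that the label has law exactly $\nu$.

In the pool, $\pi$ is uniform. The policy $\pi'$ always goes at decoys and equals $\pi$ at idle states. The decoys contribute at most $|\lambda|(\phi(0)+\phi(2))\le\delta/4$ to the divergence, so $\bar D_\phi\le\delta$.

Use the rewards (6), with $\sigma=-1$ on the levels and $\sigma=+1$ in the pool. Then $\bar A$ equals $-x$ on the levels, $+x$ at decoys and $0$ at idle states. Consequently
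$$L=\theta\sum_{t\le k}d_t\bar x_t>0.$$
Since $d'_t\ge d_t$ for all $t$, no pool state has more mass under $d^{\pi'}$ than under $d^\pi$. Also $d_t\le d'_t/2$ for $t\ge1$. So (1) gives
$$J(\pi')-J(\pi)\le HL-H\sum_{t\le k}(d'_t-d_t)\bar x_t\le HL-\frac{H\delta}{2B}\sum_{t=1}^k\gamma^tx_t .$$
Finally, $\sum_{t\ge1}\gamma^tx_t\ge\gamma H\epsilon_\phi\ge H\epsilon_\phi/2>0$. Taking $k$ large and then $\theta$ small proves the claim with $c=1/(8B)$. ∎

Since $\epsilon_\phi\le\epsilon$, part (a) contains a penalty of the familiar form $CH^2\delta\epsilon$. The theorem also shows how hard it is to do better. If the maximum of $X$ is attained with on-policy probability above $\delta/w_t$, then $\epsilon_\phi\ge\gamma^t\epsilon$. Under a $\chi^2$ constraint, a state of probability $\delta\exp(-2^{H})$ therefore counts at a constant fraction of its full advantage.

We next ask which on-policy averages can stand in for $\epsilon$. For an increasing bijection $\Psi$ of $[0,\infty)$, define
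$$\|X\|_\Psi=\inf\{y>0:\mathbb E_{d^\pi}\Psi(X/y)\le1\},\qquad \Sigma=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Psi^{-1}(w_t).$$

**Corollary 1 (Which moments suffice).** *Let $\phi$ be regular.*

*(a) If $\Sigma<\infty$, then every instance with $\bar D_\phi\le\delta$, where $0<\delta\le1$, satisfies*
$$\big|J(\pi')-J(\pi)-HL\big|\le CH^2\,\delta\gamma^{-\ell(w_0/\delta)}\,\Sigma\,\|X\|_\Psi .$$
*The factor $\delta\gamma^{-\ell(w_0/\delta)}$ is at most $2\delta^{2/3}$.*

*(b) If $\Sigma=\infty$, then for every $\delta>0$, the difference $J(\pi')-J(\pi)$ is unbounded below over instances with $\bar D_\phi\le\delta$, $\|X\|_\Psi\le1$ and $L>0$.*

*Proof.* (a) Let $j=\ell(w_0/\delta)$. Since $\rho_t$ increases, $w_{t+j}\ge w_tw_j/w_0\ge w_t/\delta$. Markov's inequality gives $x_\nu(\delta/w_t)\le\|X\|_\Psi\Psi^{-1}(w_{t+j})$. Hence $\epsilon_\phi\le\gamma^{-j}\Sigma\|X\|_\Psi$, and Theorem 1(a) applies. The last claim follows from $j\le\lceil\log_8(1/\delta)\rceil$ and $\gamma\ge1/2$.

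(b) Regularity gives $8^t\le w_t=h(\rho_t)\le h(2)K^{\log_2\rho_t}$, so $Z=\sum_t1/\rho_t$ is finite. We may shrink $\delta$ so that $\delta\le\min\{1/H,1/(2Z)\}$. Let $\nu$ put mass $2\delta/w_{t+1}$ at $\Psi^{-1}(w_t)$ for $0\le t\le k$, and the remaining mass at $0$. Then $\int\Psi\,d\nu\le2\delta Z\le1$, which also shows that the assigned masses sum to less than one. Moreover $x_\nu(\delta/w_{t+1})\ge\Psi^{-1}(w_t)$ for $t\le k$. Thus $\epsilon_\phi(\nu,\delta)\to\infty$ as $k\to\infty$, and Theorem 1(b) applies. ∎

**Corollary 2.** *In the sense of Corollary 1:*

1. *No power $\Psi(x)=x^q$, with $1\le q<\infty$, suffices for any regular divergence.*
2. *For the divergence of order $p$ and $\alpha>0$, the function $\Psi(x)=\exp(x^\alpha)-1$ suffices if and only if*
$$\frac1p+\gamma^\alpha<1 .$$
3. *For $D_{KL}(\pi'\|\pi)$, no finite iterate of $e^x-1$ suffices.*

*Proof.* In case 1, consecutive terms of $\Sigma$ have ratio $\gamma\rho_t^{1/q}\to\infty$. In case 2, by (3), $\Sigma$ converges exactly when $\gamma b^{1/\alpha}<1$. In case 3, the $i$-fold iterate has $\Psi^{-1}(w_t)\ge\mathrm{tw}(t-i)$ for $t\ge i$, by (4). ∎

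This settles what other Hölder exponents can do about the sup norm. Unweighted $\ell_q$ norms are at least as large as the sup norm, and $d^\pi$-weighted ones give no bound at all.

*Remark.* The failure of finite moments does not need regularity. Take any statewise divergence that vanishes on equal distributions and is finite on strictly positive ones. Modify the ladder so that, at every level, $\pi$ goes with probability $z=8^{-q}$ and $\pi'$ with probability $1/2$. Let the pool be a single idle state. A small entry probability $m$ makes the average divergence at most $\delta$, for every depth $k$.

Now $d_k\le z^k$ and $d'_k=(1-\gamma)m(\gamma/2)^k$. Give level $k$ the label $x=d_k^{-1/q}$ and the sign $-1$, and give all other states the label $0$. Then $\mathbb E_{d^\pi}X^q=1$, and $\bar A\le-x/3$ at level $k$. So $J(\pi')-J(\pi)\le-m2^k/3$, which is unbounded.

## 4. The Limits of Easy Monotonic Policy Iteration

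Theorem 1 gives a version of EMPI for any policy class $\Pi_\theta$ that contains the current policy:
$$\pi_{i+1}\in\arg\max_{\pi'\in\Pi_\theta}\ \Big\{L-CH\,\bar D_\phi\;\epsilon_\phi(\nu,\bar D_\phi)\Big\}.$$
Here all quantities are computed with $\pi=\pi_i$. The penalty is read as $0$ when $\bar D_\phi=0$ and as $\infty$ when $\bar D_\phi=\infty$. By part (a), any candidate with a nonnegative objective is at least as good as $\pi_i$, whose own objective is zero. The returns therefore never decrease.

Part (b) shows that this penalty is optimal. Suppose that a bound $J(\pi')-J(\pi)\ge HL-P(\nu,\bar D_\phi)$ holds on all instances, with $P$ nondecreasing in its second argument. Then $P(\nu,\delta)\ge cH^2\delta\,\epsilon_\phi(\nu,\delta)$ for every $\nu$ and every $\delta\le1/H$.

### 4.1. Implementing EMPI from Samples

An implementation sees whole trajectories, and might hope to use more than the advantage law. We now determine what any such method can achieve.

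Consider all instances with $|R|\le1$, $\epsilon\le1$ and $\bar D_\phi\le\delta$. An estimator $\hat\Delta$ is given both policies and $n$ independent infinite trajectories of $\pi$, with their rewards. The minimax error over these instances is
$$\mathcal R_n=\inf_{\hat\Delta}\ \sup\ \mathbb E\big|\hat\Delta-(J(\pi')-J(\pi))\big|.$$

**Theorem 2.** *Let $\phi$ be regular, $\delta\le1/H$ and $N=nH\delta\ge1$. Then*
$$c\,H^2\delta\,\gamma^{\ell(N)}\ \le\ \mathcal R_n\ \le\ C\,H^2\delta\,\gamma^{\ell(N)} .$$
*The lower bound holds even if the transition probabilities are known.*

*Proof.* Let $j=\ell(N)$.

For the upper bound, we use per-decision importance sampling (Precup et al., 2000) with truncated weights (Ionides, 2008). Put $i=\max\{j-1,0\}$ and $u=u_i$, so that $u\le4^{-i}w_0N$. Let $\hat\Delta$ be the sample mean of
$$Y=\sum_{t\ge0}\gamma^t\big(\min\{W_{t+1},u\}-1\big)R_t ,$$
where $R_t$ is the reward at time $t$. Without truncation, the mean would be $J(\pi')-J(\pi)$. By Lemmas 1 and 3, the bias is therefore at most
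$$H\,\mathbb E(Wr-u)_+=H\Lambda(u)/\gamma\le2C_1H^2\delta\gamma^i .$$
Next, $(\min\{w,u\}-1)^2\le(u+1)U(w)$ for all $w\ge0$. Cauchy–Schwarz and Lemmas 1 and 2 give
$$\mathbb EY^2\le H^2(u+1)\,\mathbb E\,U(Wr)\le8\kappa H^3\delta u .$$
So the standard deviation of $\hat\Delta$ is at most $\sqrt{8\kappa w_0}\,H^2\delta\,2^{-i}$. The upper bound follows from $2^{-i}\le\gamma^i\le2\gamma^j$.

For the lower bound, take the ladder of depth $k=j+\lceil H\rceil$, with one state per level and a single idle pool state. Use the rewards (6), with label $1$ on levels $j,\dots,k$, label $0$ elsewhere, and a common sign $\sigma$. The two choices of $\sigma$ give admissible instances with the same policies and transitions. Their improvements are $\pm\Gamma$, where
$$\Gamma=H\sum_{t=j}^kd'_t\ge\frac{H^2\delta\gamma^j}{2B}.$$
By Lemma 4, the probability that any of the $n$ trajectories reaches level $j$ is at most $nmw_0/w_j\le w_0/B\le1/8$. Couple the two experiments so that they share all states and actions. With probability at least $7/8$, the data are identical, and the two errors then sum to at least $2\Gamma$. Hence $\mathcal R_n\ge7\Gamma/8$. ∎

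The same pair of instances limits any rule for accepting an update. Its probabilities of accepting the update that gains $\Gamma$ and the update that loses $\Gamma$ differ by at most $1/8$.

Substituting (3) and (4) gives explicit rates. Let $\log^*N=\min\{t:\mathrm{tw}(t)\ge N\}$.

**Corollary 3 (Sample complexity).** *For $\delta\le1/H$ and $N=nH\delta\ge3$,*
$$\mathcal R_n=\Theta\big(H^2\delta\,(\log N)^{-\log_2(1/\gamma)}\big)\ \text{ for }\chi^2,\qquad \mathcal R_n=\Theta\big(H^2\delta\,\gamma^{\log^*N}\big)\ \text{ for }D_{KL}(\pi'\|\pi).$$
*In particular, let $\delta=1/H$ and let $\eta$ be below a small absolute constant. The number of trajectories needed to reach error $\eta H$ is $\exp\big((1/\eta)^{\Theta(H)}\big)$ for $\chi^2$, and $\mathrm{tw}\big(\Theta(H\log(1/\eta))\big)$ for $D_{KL}(\pi'\|\pi)$.*

*Proof.* In the two cases, $\ell(N)$ is within an additive constant of $\log_2\log N$ and of $\log^*N$. For the last statement, use $1/H\le\log(1/\gamma)\le2/H$. ∎

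For comparison, suppose that $\chi^2\le1/H$ at *every* state. Then $\mathbb EW_t^2\le(1+1/H)^t$, and untruncated importance sampling has error $O(H/\sqrt n)$. Passing from the maximum divergence to the average thus raises the worst-case sample size from $O(\eta^{-2})$ to $\exp((1/\eta)^{\Theta(H)})$.

## 5. Implications for Trust Region Policy Optimization

EMPI as originally stated uses total variation. TRPO uses $D_{KL}(\pi\|\pi')$, which corresponds to $\phi(r)=r-1-\log r$. Both have linear growth, so a single step can make the weight arbitrarily large at bounded cost. Neither the advantage law nor samples can then replace $\epsilon$.

**Theorem 3.** *Let $\phi$ have linear growth and let $0<\delta\le1/H$. Let $\nu$ be any finitely supported law on $[0,\infty)$ with largest atom $\epsilon>0$. There is an instance with strictly positive policies, advantage law $\nu$, $\max_sX(s)=\epsilon$, $\bar D_\phi\le\delta$ and $L>0$, such that*
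$$J(\pi')-J(\pi)\le-cH^2\delta\epsilon .$$
*Furthermore, $\mathcal R_n\ge cH^2\delta$ for every $n$.*

*Proof.* Put $D_0=h(\infty)+\phi(1/2)$, $B=8(1+D_0)$ and $m=H\delta/B$. With probability $m$, the process starts at a *gate* whose label is drawn from $\nu$. Otherwise it starts in the pool. At the gate, $\pi$ goes with a small probability $z$ and $\pi'$ goes with probability $1/2$. Going leads to an absorbing *trap* with label $\epsilon$, and stopping leads to the pool.

The gate has mass $d_0=\delta/B$ under both policies. The trap has mass $d_1=m\gamma z$ under $\pi$ and $d'_1=m\gamma/2$ under $\pi'$. Let $\lambda$ be $d_0\nu$ plus a mass $d_1$ at $\epsilon$. For small $z$ we have $\lambda\le\nu/4$, and we populate the pool by (10). The label again has law $\nu$.

At the trap and in the pool, $\pi$ is uniform. The policy $\pi'$ goes with probability $3/4$ at the trap and at decoys, and equals $\pi$ at idle states. Every state has divergence at most $D_0$. For small $z$, the states that are not idle have mass at most $3|\lambda|\le4d_0$. Hence $\bar D_\phi\le\delta$.

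Use (6), with $\sigma=-1$ at the gate and the trap and $\sigma=+1$ in the pool. Then $\bar A$ equals $-\frac x2\cdot\frac{1-2z}{1-z}$ at the gate, $-\epsilon/2$ at the trap, $x/2$ at decoys and $0$ at idle states. Thus $L>0$, and $L\to0$ as $z,\theta\to0$. Decoys lose mass under $\pi'$, so (1) gives
$$J(\pi')-J(\pi)\le HL-H(d'_1-d_1)\frac\epsilon2 .$$
As $z,\theta\to0$, the right side tends to $-Hm\gamma\epsilon/4\le-H^2\delta\epsilon/(8B)$. This proves the first claim with $c=1/(16B)$.

For the second claim, let the pool be a single idle state. Give the trap the label $1$ and either sign, and give all other states the label $0$. The two improvements are $\pm Hd'_1/2$, of size at least $H^2\delta/(8B)$. For small $z$, all $n$ trajectories miss the trap with probability at least $7/8$. The coupling argument of Theorem 2 completes the proof. ∎

A trust region step maximizes $L$ subject to $\bar D_\phi\le\delta$, over a policy class that contains $\pi$. We can now compare the two orders of the KL arguments.

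**Corollary 4 (Worst-case loss of one step).** *Fix $0<\delta\le1/H$ and an advantage law $\nu$ with largest atom $\epsilon>0$.*

1. *With the constraint on $D_{KL}(\pi'\|\pi)$, the worst-case loss over MDPs and policy classes is $\Theta(H^2\delta\,\epsilon_\phi(\nu,\delta))$, with $w_t$ the tower sequence in (4).*
2. *With the constraint on $D_{KL}(\pi\|\pi')$, strictly positive policies and $\max_sX(s)=\epsilon$, it is $\Theta(H^2\delta\epsilon)$, however small the mass of the largest atom.*

*Proof.* In the instances of Theorems 1(b) and 3 we have $L>0$, so the step over the class $\{\pi,\pi'\}$ selects $\pi'$. This gives both lower bounds. Every step has $L\ge0$, so Theorem 1(a) gives the first upper bound.

The second upper bound follows from a result of Vaswani et al. (2022). For rewards in $[0,1]$, they show that
$$J(\pi')-J(\pi)\ge H\,\mathbb E_{s\sim d^\pi,\,a\sim\pi}\big[(A^\pi(s,a)+H)\log r\big],\qquad r=\frac{\pi'(a|s)}{\pi(a|s)}.$$
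Apply this to the rewards $(A^\pi+\epsilon)/(2\epsilon)$, which scale advantages and differences of returns by $1/(2\epsilon)$. Substituting $\log r=r-1-\phi(r)$ gives $J(\pi')-J(\pi)\ge HL-H(2H+1)\epsilon\delta$. ∎

## 6. Discussion

In this note, we determined how far the sup norm left in Achiam's penalty can be lowered. With total variation or TRPO's KL divergence, it must stay. With a regular divergence, it can be lowered to the quantile average $\epsilon_\phi$ and no further. Bounds made entirely of on-policy averages do exist, but only for moments that pass the series test of Corollary 1. The same sequence $w_t$ fixes the number of trajectories needed to check an update.

The lower bounds cover $\gamma\ge1/2$ and $\delta\le1-\gamma$, and we have not optimized the constants. Our hard instances rely on large likelihood ratios at rarely visited states, which an on-policy average permits. It remains open which practical policy parametrizations rule out such ladders without a uniform constraint on the ratios.

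## References

Achiam, J. Easy monotonic policy iteration. arXiv:1602.09118, 2016.

Achiam, J., Held, D., Tamar, A., and Abbeel, P. Constrained policy optimization. *ICML*, 2017.

Block, A. and Shetty, A. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

Dai, J. G. and Gluzman, M. Refined policy improvement bounds for MDPs. arXiv:2107.08068, 2021.

Dwork, C. and Roth, A. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

Edmunds, D. E., Kerman, R., and Pick, L. Optimal Sobolev imbeddings involving rearrangement-invariant quasinorms. *Journal of Functional Analysis*, 2000.

Foster, D. J., Han, Y., Qian, J., and Rakhlin, A. Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*, 2024.

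Ionides, E. L. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 2008.

Jayram, T. S. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Li, Y., Liu, J., Xu, J., Tong, Y., Li, Z., Liu, Q., and Wang, B. Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075, 2025.

Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.

Pirotta, M., Restelli, M., Pecorino, A., and Calandriello, D. Safe policy iteration. *ICML*, 2013.

Precup, D., Sutton, R. S., and Singh, S. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.

Qi, P., Zhou, X., Liu, Z., Pang, T., Du, C., Lin, M., and Lee, W. S. Rethinking the trust region in LLM reinforcement learning. arXiv:2602.04879, 2026.

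Schulman, J., Levine, S., Moritz, P., Jordan, M. I., and Abbeel, P. Trust region policy optimization. *ICML*, 2015.

Touati, A., Zhang, A., Pineau, J., and Vincent, P. Stable policy optimization via off-policy divergence regularization. *UAI*, 2020.

Vaswani, S., Bachem, O., Totaro, S., Müller, R., Garg, S., Geist, M., Machado, M. C., Castro, P. S., and Le Roux, N. A general class of surrogate functions for stable and efficient reinforcement learning. *AISTATS*, 2022.
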